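\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\dxx}{\partial^2_{xx}}

\title{Multiple equilibria and learning cycles in Cournot mean field games of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cournot mean field game for an exhaustible resource with non degenerate noise. Its equilibrium is known to be unique when the price does not increase with aggregate production. We show that, for every concave terminal payoff and every $\varepsilon>0$, some smooth bounded price function with slope in $[0,\varepsilon]$ has two equilibria. If the production cost is $\gamma q+\kappa q^2$ and prices are at most $\gamma+C_P$, the largest slope that guarantees uniqueness for all volatilities above a fixed positive level has exact order $\kappa^2/C_P$ as $C_P/\kappa\to\infty$, already for zero terminal payoff. For non increasing prices, a threshold of the same order on the product of a constant learning rate and the price impact separates guaranteed convergence of smoothed policy iteration from possible cycling.
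\end{abstract}

\section{Introduction}
Mean field games (MFG) \cite{HCM,LL} describe Nash equilibria in large populations of small agents. In an MFG of controls the agents interact through their actions. A basic example, due to Gu\'eant, Lasry and Lions \cite{GLL}, is a market in which many producers extract an exhaustible resource and the price depends on their total output. We work with the formulation of Camilli, Lauri\`ere and Tang \cite{CLT}.

A producer who extracts at the rate $q_t\ge0$ has reserves
\begin{equation}\label{sde}
dX_t=-q_t\,dt+\sqrt2\,\sigma(X_t)\,dB_t-d\xi_t ,
\end{equation}
where $\xi$ reflects the process at $x=L$. The process is stopped at the first time $\tau$ at which it reaches $0$. The producer sells at a given price $\mathrm P(t)$, pays $\gamma q+\kappa q^2$, discounts at the rate $\lambda\ge0$ and receives $u_T(X_T)$ at the horizon. With $Q=(0,T)\times(0,L)$, the value function $u$, the density $m$ of active producers and the equilibrium policy $q^*$ solve
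\begin{equation}\label{MFG}
\left\{\begin{aligned}
(i)\quad&\partial_tu+\sigma^2\dxx u-\lambda u+\kappa (q^*)^2=0\quad\text{in }Q,\\
&u(t,0)=\partial_xu(t,L)=0,\qquad u(T,\cdot)=u_T,\\
(ii)\quad&\partial_tm-\dxx(\sigma^2m)-\partial_x(q^*m)=0\quad\text{in }Q,\\
&m(t,0)=\big(\partial_x(\sigma^2m)+q^*m\big)(t,L)=0,\qquad m(0,\cdot)=m_0,\\
(iii)\quad&q^*=\frac{(\mathrm P-\gamma-\partial_xu)_+}{2\kappa},\qquad \mathrm P(t)=P\Big(t,\int_0^Lq^*m\,dx\Big).
\end{aligned}\right.
\end{equation}
Here $P(t,a)$ is the price at time $t$ when aggregate production equals $a$.

For $\sigma\ge\sigma_0>0$ and $\partial_aP\le0$, it is proved in \cite[Theorems 3.1 and 4.5]{CLT} that \eqref{MFG} has exactly one solution, and that smoothed policy iteration (SPI) converges to it with learning rates of order $1/n$. Monotone prices on the torus or the whole space were treated in \cite{BHP,K1}. Uniqueness under smallness conditions was obtained in \cite{K2}, and in \cite{GIN} for nonlinear versions of the model of Chan and Sircar \cite{CS}. Graber and Rosengartner \cite{GR} prove it with Dirichlet or Neumann conditions, under either monotonicity or smallness. SPI comes from \cite{TS}. Rates are known for unsmoothed policy iteration under a smallness condition \cite{CT}, and for fictitious play with several choices of steps \cite{LP}.

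We ask how far the sign condition on $\partial_aP$ and the decay of the learning rates can be relaxed. When $u_T$ is concave, one may expect the convexity of the cost to compensate for a slowly increasing price, as in the theory of displacement monotone games \cite{MM}. For first order models without boundary, the condition of Graber and Matter \cite{GM} reads $\partial_aP<2\kappa$ in our notation. The margin $2\kappa$ survives exhaustion if there is no noise, or if the noise is geometric as in \cite{GLL} (Proposition \ref{gbm}).

Non degenerate noise destroys this margin. Suppose that $P\le\gamma+C_P$, and let $M=C_P/(2\kappa)$ be the resulting bound on the production rate. We prove the following.
\begin{itemize}
\item There is an explicit $\varepsilon_*$, of order $\kappa/M$ for large $M$, such that \eqref{MFG} has at most one solution if $\sup\partial_aP<\varepsilon_*$ (Theorem \ref{unique}). If $-\varepsilon\le\partial_aP\le0$, SPI with a constant learning rate $\zeta$ converges when $\zeta\varepsilon<\varepsilon_*$ (Theorem \ref{converge}). The number $\varepsilon_*$ depends on $\sigma$ only through $\sigma_0$.
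\item Let $u_T$ be concave with $u_T'\le C_P/2$, for instance $u_T=0$, and let $M$ be large. For a suitable $\sigma\ge\sigma_0$ depending on $M$, both statements fail when $\varepsilon_*$ is multiplied by a sufficiently large constant. Some smooth price function has two equilibria (Theorem \ref{nonunique}), and for some smooth non increasing price function SPI has a cycle of period two (Theorem \ref{cycle}).
\item For the same $u_T$ and for \emph{every} fixed non degenerate $\sigma$, both failures occur with $\kappa M^{-1/2+o(1)}$ in place of $\varepsilon_*$. Thus no positive slope and no constant learning rate is safe uniformly in the price cap.
\end{itemize}

The examples of non-uniqueness in \cite{BF,BC} use couplings through the states which favor aggregation. In ours the individual value function is concave, and the large response to the price comes from absorption. We build a price path that keeps the producers idle below a threshold $\theta$ until a short final boom. For constant $\sigma$, the probability of surviving until the boom decays no faster than the first Dirichlet--Neumann mode of $(0,\theta)$. The loss from selling out early decays, backward in time, almost like the first Dirichlet mode, whose eigenvalue is four times larger. Hence the producers are nearly indifferent between two policies whose outputs during the boom are very different. To pass from this to a second equilibrium we use, as in \cite{BC}, a solution that does not optimize the potential of the game.

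Our price functions depend on time and are built for the purpose. The two equilibria are close to each other, and the cycles start from a particular continuous policy. For a fixed $\sigma$ we do not determine the exact threshold, which lies between the orders $\kappa M^{-1}$ and $\kappa M^{-1/2+o(1)}$.

\section{Assumptions and preliminary results}
We fix $r>3$. The space $W^{1,2}_r(Q)$ consists of the functions $v$ with $v,\partial_tv,\partial_xv,\dxx v\in L^r(Q)$. Its norm controls a H\"older norm of $\partial_xv$.

\begin{assumption}\label{ass}
Unless otherwise stated, the data satisfy the following conditions.
\begin{enumerate}[label={\normalfont\textbf{(A.\arabic*)}},leftmargin=*]
\item $m_0\in\mathcal C^3([0,L])$ is a probability density, positive on $(0,L]$, with $m_0(0)=0$.
\item $u_T\in\mathcal C^3([0,L])$ is non decreasing and $u_T(0)=u_T'(L)=0$.
\item $P=\partial_a\Phi$ with $\Phi\in\mathcal C^3([0,T]\times[0,\infty))$ and $\Phi(t,0)=0$. Moreover $P(t,0)>\gamma$ and $P\le\gamma+C_P$.
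\item $\sigma\in\mathcal C^2([0,L])$ and $\sigma\ge\sigma_0>0$.
\end{enumerate}
\end{assumption}
These are the assumptions of \cite{CLT} without the sign condition on $\partial_aP$. In the counterexamples we also require
\begin{center}
\textbf{(A.5)}\quad $u_T$ is concave and $u_T'(0)\le C_P/2$.
\end{center}

\begin{remark}\label{norm}
Dividing $u$, $u_T$ and $P-\gamma$ by $2\kappa$ reduces the problem to $\gamma=0$, $\kappa=1/2$ and $C_P=M$. Policies and densities are unchanged, and $\partial_aP$ is divided by $2\kappa$. We use these units throughout, except in statements where $\kappa$ appears, directly or through $\varepsilon_*$ and $\varepsilon^*$.
\end{remark}

We write $\langle f,g\rangle=\int_0^Te^{-\lambda t}fg\,dt$, and $\|\cdot\|$ for the associated norm. A \emph{policy} is a bounded Borel function $q\ge0$ on $\overline Q$. A \emph{price path} is a bounded Borel function $p\le M$ on $[0,T]$. Constants $C_M$ may depend on all the data, but not on the policies and paths with values in $[0,M]$ under consideration.

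Let $m[q]$ be the solution of \eqref{MFG}$(ii)$ with drift $q$, and let $\psi[q](t)=\int_0^Lq\,m[q]\,dx$. By \cite[Lemma 2.6]{CLT}, $m[q]$ is positive in $Q$ and is bounded in a H\"older space in terms of $\|q\|_\infty$ and the data. Let $\PP^q$ be the law on $[0,T]$ of the stopped process \eqref{sde} with feedback $q$ and initial density $m_0$. Then $m[q](t,\cdot)$ is the density of $X_t$ on $\{t<\tau\}$. Taking expectations in \eqref{sde} gives, for any initial law,
\begin{equation}\label{stock}
\E^q\int_0^{\tau\wedge T}q(t,X_t)\,dt\le L .
\end{equation}

The value $v=u[q,p]$ of a policy solves
\begin{equation}\label{eval}
\partial_tv+\sigma^2\dxx v-\lambda v+q\,(p-\partial_xv)-\tfrac12q^2=0
\end{equation}
with the boundary and terminal conditions of \eqref{MFG}$(i)$. For such linear problems with bounded drift we use the comparison principle and the $L^r$ theory of \cite[Chapter IV]{LSU}: there is a unique solution in $W^{1,2}_r(Q)$, bounded in terms of the $L^r$ norm of the source and the $\mathcal C^2$ norm of the datum. We define the average payoff and the potential by
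\[
\cR_p(q)=\int_0^Lu[q,p](0,x)\,m_0\,dx=\cR_0(q)+\langle p,\psi[q]\rangle,\qquad
J(q)=\cR_0(q)+\langle\Phi(\cdot,\psi[q]),1\rangle .
\]
Testing \eqref{eval} with $e^{-\lambda t}m[q']$ yields the performance difference identity
\begin{equation}\label{pd}
\cR_p(q')-\cR_p(q)=\int_Qe^{-\lambda t}\big(\ell(q')-\ell(q)\big)\,m[q']\,dx\,dt,\qquad
\ell(y)=y\,(p-\partial_xu[q,p])-\tfrac12y^2 .
\end{equation}

\begin{lemma}\label{basic}
For each price path $p$, equation \eqref{MFG}$(i)$ with $q^*=(p-\partial_xu)_+$ has a unique solution $u^p\in W^{1,2}_r(Q)$, and $\partial_xu^p\ge0$. Set
\[
g^p=p-\partial_xu^p,\qquad q^p=(g^p)_+\in[0,M],\qquad S(p)=\psi[q^p],\qquad V(p)=\cR_p(q^p).
\]
Then every policy $q$ satisfies
\begin{equation}\label{regret}
V(p)-\cR_p(q)=\int_Qe^{-\lambda t}\Big(\tfrac12(q-q^p)^2+(-g^p)_+\,q\Big)m[q]\,dx\,dt .
\end{equation}
There is $\alpha\in(0,1)$ such that, for paths $p,p'$ and policies $q,q'$ with values in $[0,M]$ and for $\eta\in[0,1]$,
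\begin{gather}
\|u^p\|_{W^{1,2}_r}\le C_M,\qquad \|u^p-u^{p'}\|_{W^{1,2}_r}\le C_M\|p-p'\|_{L^r},\label{ulip}\\
|S(p)(t)-S(p')(t')|\le|p(t)-p'(t')|+C_M\big(\|p-p'\|_{L^r}+|t-t'|^\alpha\big),\label{Slip}\\
\|\psi[q]-\psi[q']\|_\infty\le C_M\|q-q'\|_\infty,\label{psi1}\\
\big\|\psi[\eta q'+(1-\eta)q]-\eta\psi[q']-(1-\eta)\psi[q]\big\|_\infty\le C_M\|q-q'\|_\infty^2 .\label{psi2}
\end{gather}
\end{lemma}
\begin{proof}
If the controls are restricted to $[0,M]$, the Hamiltonian is Lipschitz and non negative, so there is a solution $u\ge0$ in $W^{1,2}_r(Q)$. As in \cite[Lemma 2.8]{CLT}, $\partial_xu$ is a weak solution of a homogeneous linear equation with non negative boundary and terminal values. Hence $\partial_xu\ge0$ and the restriction is not binding. Uniqueness follows by comparison, and \eqref{regret} is a case of \eqref{pd}.

The functions $u^p$ and $u^p-u^{p'}$ solve linear equations with drifts bounded by $M$ and sources bounded by $M^2$ and $M|p-p'|$. This gives \eqref{ulip}. The energy estimate for the Fokker--Planck equation gives
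\[
\sup_t\|m[q](t)-m[q'](t)\|_{L^2(0,L)}\le C_M\|q-q'\|_{L^2(Q)} .
\]
Together with the H\"older bounds on $m[q]$ and $\partial_xu^p$ and with $\int_0^Lm[q]\,dx\le1$, this proves \eqref{Slip} and \eqref{psi1}.

Finally, let $q_\eta=\eta q'+(1-\eta)q$ and $\varrho=m[q_\eta]-\eta m[q']-(1-\eta)m[q]$. Then $\varrho$ solves the Fokker--Planck problem with drift $q_\eta$, zero initial value and the additional flux $F=-\eta(1-\eta)(q'-q)(m[q']-m[q])$. So $F$ and $\varrho$ are bounded in $L^2(0,L)$ by $C_M\|q-q'\|_\infty^2$, uniformly in $t$. The function in \eqref{psi2} equals $\int_0^L(q_\eta\varrho+F)\,dx$.
\end{proof}

We call $S$ the \emph{supply}. The weak solutions of \eqref{MFG} in the sense of \cite{CLT} are the triples $(u^p,m[q^p],q^p)$ with $p=P(\cdot,S(p))$. The next estimate is behind both positive results.

\begin{lemma}\label{hell}
Let $\Lambda_0=e^{\lambda T}(18+3ML/\sigma_0^2)$. For policies $q_1,q_2$ with values in $[0,M]$,
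\begin{equation}\label{H1}
\|\psi[q_1]-\psi[q_2]\|^2\le\Lambda_0\int_Qe^{-\lambda t}(q_1-q_2)^2\,m[q_1]\,dx\,dt .
\end{equation}
Consequently, for every price path $p$ and every policy $q$ with values in $[0,M]$,
\begin{equation}\label{H2}
\|\psi[q]-S(p)\|^2\le2\Lambda_0\big(V(p)-\cR_p(q)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $D=\int_Q(q_1-q_2)^2m[q_1]$. By Girsanov's theorem, the entropy of $\PP^{q_1}$ relative to $\PP^{q_2}$ is at most $D/(4\sigma_0^2)$. The squared Hellinger distance $\mathsf h^2=\int(\sqrt{d\PP^{q_1}}-\sqrt{d\PP^{q_2}})^2$ is at most $2$, and is at most the relative entropy \cite[Section 2.4]{Ts}. For $Y_t=q_2(t,X_t)\mathbf 1_{\{t<\tau\}}$, the Cauchy--Schwarz inequality gives
\[
|\E^{q_1}Y_t-\E^{q_2}Y_t|^2\le2\mathsf h^2\big(\E^{q_1}Y_t^2+\E^{q_2}Y_t^2\big).
\]
By \eqref{stock}, $\int_0^T\E^{q_2}Y_t^2\,dt\le ML$ and $\int_0^T\E^{q_1}Y_t^2\,dt\le2ML+2D$. Also $\int_0^T|\psi[q_1]-\E^{q_1}Y_t|^2dt\le D$. Therefore
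\[
\int_0^T|\psi[q_1]-\psi[q_2]|^2dt\le2D+4\mathsf h^2(3ML+2D)\le\Big(18+\frac{3ML}{\sigma_0^2}\Big)D .
\]
This implies \eqref{H1}, and \eqref{H2} then follows from \eqref{regret}.
\end{proof}

The concavity of $u$ was observed numerically in \cite{CLT}. We obtain it by duality, from an identity that we shall also use quantitatively.

\begin{lemma}\label{concave}
Let $p$ be a price path, $u=u^p$, $q=q^p$ and $K=-\dxx u$. Let $z\in W^{1,2}_2$ on some time interval, with $z(t,0)=\partial_xz(t,L)=0$. Then $I(t)=\int_0^L\partial_xz\,\partial_xu\,dx$ is absolutely continuous, and for a.e.\ $t$ we have $I=\int_0^LzK\,dx$ and
\begin{equation}\label{dual}
I'=\int_0^L\big(\partial_tz-\sigma^2\dxx z-q\,\partial_xz+\lambda z\big)K\,dx-\tfrac12\,\partial_xz(t,0)\,q(t,0)^2 .
\end{equation}
Under {\normalfont(A.5)}, $u(t,\cdot)$ is concave for all $t$ and $0\le\partial_xu\le M$.
\end{lemma}
\begin{proof}
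Since $z$ and $u$ satisfy the same homogeneous boundary conditions, $I=\int zK=-\int u\,\dxx z$ and $I'=\int(K\partial_tz-\partial_tu\,\dxx z)$. Substitute $\partial_tu=\sigma^2K+\lambda u-q^2/2$ and integrate the last term by parts, using $\partial_x(q^2/2)=qK$. This gives \eqref{dual}.

Given $t_0<T$, let $z$ solve $\partial_tz=\sigma^2\dxx z+q\,\partial_xz-\lambda z$ on $(t_0,T)$, starting from a non negative function in $\mathcal C_c^\infty(0,L)$. Then $z\ge0$, so $\partial_xz(t,0)\ge0$ and
\[
I(t_0)\ge I(T)=-\int_0^Lz(T,x)\,u_T''(x)\,dx\ge0 .
\]
Thus $u(t_0,\cdot)$ is concave. Since $Mx$ is a supersolution, $u\le Mx$, and concavity gives $\partial_xu\le M$.
\end{proof}

\section{Sensitivity of the supply to the price}
We assume (A.5) throughout this section, in which the price function $P$ plays no role. Our goal is to find two price paths whose supplies differ much more than the paths do.

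Fix $b\in(0,L/2)$, and put $\delta=b/(4M)$ and $T_1=T-\delta$, with $M$ so large that $T_1>0$. Fix also a Lipschitz function $\theta:[0,T_1]\to(b,L/2]$. Up to time $T_1$, the price will equal the marginal value of the reserves at the level $\theta(t)$.

\begin{lemma}\label{threshold}
There is a path $p$ with values in $[0,M]$ such that
\[
p(t)=\partial_xu^p(t,\theta(t))\quad\text{for }t\le T_1,\qquad p(t)=M\quad\text{for }t>T_1 .
\]
For $t\le T_1$ we have $q^p=0$ if $x\le\theta(t)$, and $q^p=g^p$ if $x\ge\theta(t)$. For $t>T_1$ and $x\ge b/2$ we have $q^p\ge M/4$.
\end{lemma}
\begin{proof}
Extend $p\in\mathcal C([0,T_1];[0,M])$ by the value $M$, and map it to $t\mapsto\partial_xu^p(t,\theta(t))$. By Lemma \ref{concave} and \eqref{ulip}, this is a continuous map of $\mathcal C([0,T_1];[0,M])$ into an equicontinuous subset of itself. Schauder's theorem gives a fixed point. The form of $q^p$ for $t\le T_1$ follows from concavity.

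For $t>T_1$, comparison gives $u^p\le Mx/2+M^2(T-t)/8$. Hence $\partial_xu^p\le u^p/x\le M/2+M/16$ for $x\ge b/2$.
\end{proof}

For the rest of the section, $p$ is this path, and $u,q,K$ are as in Lemma \ref{concave}. We estimate the survival probability with one test function, and the gap between marginal value and price with another.

\begin{lemma}\label{tests}
Let $f$ and $z$ be continuous non negative functions on $[0,T_1]\times[0,L]$, and let $\omega,\mu,\beta,A$ be continuous positive functions of $t$.
\begin{enumerate}[label={\normalfont(\roman*)}]
\item Suppose that $f\not\equiv0$, that $f=0$ for $x\le b$, that $f\in W^{1,2}_\infty$ on $\{x>b\}$, and that $\partial_xf=0$ for $x\ge\theta(t)$. If $\partial_tf+\sigma^2\dxx f\ge-\omega f$ a.e., then
\[
\PP^q(X_{T_1}>b)\ge\frac{1}{\|f\|_\infty}\exp\Big(-\int_0^{T_1}\omega\,dt\Big)\int_0^Lf(0,x)\,m_0\,dx .
\]
\item Suppose that $z\in W^{1,2}_\infty$, that $z(t,0)=\partial_xz(t,L)=0$, that $z(t,\cdot)$ is concave on $[0,\theta(t)]$, and that $z=y^4$ for $x\ge\theta(t)$, where $y=(1-\beta(x-\theta)/4)_+$. If
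\begin{equation}\label{zcond}
\sigma^2\dxx z-\partial_tz+\mu z\le Ay^2\,\mathbf 1_{\{x>\theta(t)\}}\quad\text{a.e.},
\end{equation}
then the function $I$ of Lemma \ref{concave} satisfies, on $[0,T_1]$,
\[
0\le I\le M\|z\|_\infty,\qquad I'\ge\mu I-\frac{2A^2}{\beta},\qquad \big(\partial_xu(t,x)-p(t)\big)_+\le\frac{L\,I(t)}{x}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $q\,\partial_xf=0$ and $\partial_xf(t,L)=0$, and a kink of $f$ at $x=b$ is convex. By the It\^o--Tanaka formula, $\exp(\int_0^t\omega)f(t,X_t)$ is a submartingale. The claim follows by taking expectations.

(ii) The first bound holds because $K\ge0$ and $\int_0^LK\,dx\le M$. For $x>\theta$ we have $\partial_xz=-\beta y^3$ and $K=\partial_xq$, while $q=0$ for $x\le\theta$. So \eqref{dual} and \eqref{zcond} give
\[
I'\ge\mu I-\int_\theta^L(Ay^2-\beta qy^3)\,\partial_xq\,dx .
\]
The bracket is positive only when $y<A/(\beta q)$, so it is at most $A\min\{1,A^2/(\beta q)^2\}$. The integral of this bound over $q\in(0,\infty)$ is $2A^2/\beta$.

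Finally, $z(t,\theta)=1$ and concavity give $z\ge x/L$ on $[0,\theta]$. Hence, for $x<\theta$,
\[
\partial_xu(t,x)-p(t)=\int_x^{\theta}K\,dx'\le\frac{L\,I(t)}{x}.
\]
For $x\ge\theta$ the left-hand side is non positive.
\end{proof}

\begin{lemma}\label{drop}
Assume $bM\ge64\|\sigma\|_\infty^2$. Suppose that $\PP^q(X_{T_1}>b)\ge\rho>0$, and that $(\partial_xu-p)_+\le W/x$ for $t\le t_1$, where $0<t_1\le T_1$. Set
\[
n=\Big\lceil\log_2\frac{32}{\rho}\Big\rceil,\qquad\nu=\frac{2Ln}{t_1},\qquad
r_0=\frac{\nu^2T}{2}+\frac{4L\nu W}{\sigma_0^2},\qquad s_0=\frac{128\,e^{\lambda T}r_0}{\rho b},
\]
and let $h_0=\mathbf 1_{(T_1,T]}$. Then
\[
\langle S(p)-S(p-s_0h_0),h_0\rangle\ge\frac{\rho M}{16}\,\langle h_0,1\rangle .
\]
\end{lemma}
\begin{proof}
\textit{Step 1.} We bound $S(p)$ from below on $(T_1,T]$. Suppose that $X_{T_1}>b$ and that $X$ reaches $b/2$ by time $T$. Between its last visit to $b$ and that moment there is no reflection, and the drift contributes at most $M\delta=b/4$. So the martingale part of $X$ must move at least $b/8$ away from its value at $T_1$. By Doob's inequality, this has conditional probability at most $128\|\sigma\|_\infty^2\delta/b^2\le1/2$. Lemma \ref{threshold} now gives
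\begin{equation}\label{boom}
S(p)(t)\ge\rho M/8\qquad\text{for }t>T_1 .
\end{equation}

\textit{Step 2.} We show that early exhaustion is cheap. Let $\tilde q=q+\nu\mathbf 1_{\{t\le t_1\}}$, and split $[0,t_1]$ into $n$ equal intervals. By \eqref{stock}, applied from the left endpoint, a producer using $\tilde q$ survives each interval with conditional probability at most $Ln/(\nu t_1)=1/2$. Therefore
\begin{equation}\label{bust}
\psi[\tilde q](t)\le2^{-n}M\le\rho M/32\qquad\text{for }t>T_1 .
\end{equation}
Apply It\^o's formula to $\sqrt{X_t+\epsilon}$ and let $\epsilon\downarrow0$. The drift and the reflection contribute non positive terms, so
\[
\frac{\sigma_0^2}{4}\,\E^{\tilde q}\int_0^{\tau\wedge T}X_t^{-3/2}dt\le\sqrt L,
\qquad\text{hence}\qquad
\E^{\tilde q}\int_0^{\tau\wedge T}\frac{dt}{X_t}\le\frac{4L}{\sigma_0^2}.
\]
Since $(-g^p)_+\,q=0$, formula \eqref{regret} yields $V(p)-\cR_p(\tilde q)\le r_0$.

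\textit{Step 3.} Let $p_0=p-s_0h_0$. By the optimality of $q^p$ and $q^{p_0}$,
\[
V(p)\ge V(p_0)+s_0\langle S(p_0),h_0\rangle,\qquad
V(p_0)\ge\cR_{p_0}(\tilde q)\ge V(p)-r_0-s_0\langle\psi[\tilde q],h_0\rangle .
\]
Thus $\langle S(p_0),h_0\rangle\le r_0/s_0+\langle\psi[\tilde q],h_0\rangle$. Each of these two terms is at most $\frac{\rho M}{32}\langle h_0,1\rangle$, by $\langle h_0,1\rangle\ge e^{-\lambda T}\delta$ and by \eqref{bust}. We conclude with \eqref{boom}.
\end{proof}

We now choose $b$ and $\theta$ in two settings. From here on, $C$ denotes a constant that depends only on $T,L,\lambda,m_0$, and on $\sigma$ in setting (I) or $\sigma_0$ in setting (II).

\begin{theorem}\label{elastic}
Assume {\normalfont(A.5)}. There is a constant $C$ such that the following holds for $M\ge C$, in each of the two settings:
\begin{enumerate}[label={\normalfont(\Roman*)}]
\item $\sigma$ is any fixed function satisfying {\normalfont(A.4)}, and $\Lambda=M^{1/2}e^{-C\sqrt{\log M}}$;
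\item $\sigma_0>0$ is fixed, $\sigma=\sigma_M$ is a suitable smooth function with $\sigma_0\le\sigma_M\le CM^{1/4}$, and $\Lambda=M/C$.
\end{enumerate}
There are $s_0>0$ and smooth functions $p_0$ and $h_0:[0,T]\to[0,1]$ such that $0<p_0\le p_0+s_0h_0<M$ and
\begin{equation}\label{E}
\langle S(p_0+s_0h_0)-S(p_0),h_0\rangle>\Lambda\,s_0\,\langle h_0,1\rangle .
\end{equation}
\end{theorem}
\begin{proof}
\textit{Step 1: reduction.} Suppose that Lemma \ref{drop} applies and that $s_0\le M$. Then \eqref{E} holds for $p_0=p-s_0h_0$ and for any
\begin{equation}\label{Lam}
\Lambda\le\frac{\rho M}{32s_0}=\frac{\rho^2bM}{2^{12}e^{\lambda T}r_0}.
\end{equation}
Extend $p_0$ and $h_0$ by reflection and mollify them with the same kernel. Then replace $(p_0,s_0)$ by $\big((1-2\epsilon)p_0+\epsilon M,(1-2\epsilon)s_0\big)$. By \eqref{Slip}, the strict inequality \eqref{E} persists if the kernel is narrow and $\epsilon$ is small. So it remains to estimate $\rho$ and $r_0$.

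\textit{Step 2: setting (I).} Let $N=\sqrt{\log M}$ and $\mu=N^2/T$. For large $M$, the intermediate value theorem gives a constant $\theta\in(0,L/4)$ such that
\[
k^2\min_{[0,\theta]}\sigma^2=\mu,\qquad\text{where }k=\frac{\pi-1/N}{\theta}.
\]
Then $1/C\le N\theta\le C$. We take $b=\theta/N$ and $t_1=T/N$.

Let $f=\sin\big(\frac\pi2\frac{x-b}{\theta-b}\big)$ on $[b,\theta]$, extended by $0$ to the left and by $1$ to the right. Since $\sigma$ is Lipschitz, Lemma \ref{tests}(i) applies with
\[
\omega=\frac{\pi^2\max_{[0,\theta]}\sigma^2}{4(\theta-b)^2}\le\Big(\frac14+\frac CN\Big)\mu .
\]
As $\mu T=\log M$, we may take $\rho=M^{-1/4}e^{-CN}$.

Let $z=\sin(kx)/\sin(1/N)$ on $[0,\theta]$ and $z=y^4$ on $[\theta,L]$, with $\beta=k\cot(1/N)$. This function is $\mathcal C^1$ and is bounded by $2N$. It vanishes near $L$, because $\beta$ is of order $N^2$. Condition \eqref{zcond} holds with $A=\|\sigma\|_\infty^2\beta^2+\mu\le CN^4$. For $t\le t_1$ we have $\mu(T_1-t)\ge\log M-N-1$, so Lemma \ref{tests}(ii) gives
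\[
I(t)\le2NMe^{-\mu(T_1-t)}+\frac{2A^2}{\beta\mu}\le e^{CN}.
\]
Hence we may take $W=e^{CN}$. Then $\nu\le CN^3$, $r_0\le e^{CN}$ and $s_0\le M^{1/4}e^{CN}$. For large $M$ we have $s_0\le M$ and $bM\ge64\|\sigma\|_\infty^2$, and the right-hand side of \eqref{Lam} is at least $M^{1/2}e^{-CN}$.

\textit{Step 3: setting (II).} Let $x_0=L/4$ and $d_0=M^{-1/4}$. Let $\sigma$ be smooth and non increasing, equal to $\sigma_0x_0/d_0$ on $[0,x_0]$ and to $\sigma_0$ on $[x_0+d_0,L]$. With $c_1=\min\{\sigma_0^2/16,\,L^2/(128T)\}$, set
\[
b=\frac{x_0}{2},\qquad t_1=\frac T2,\qquad d(t)=\sqrt{d_0^2+c_1(T_1-t)},\qquad\theta(t)=x_0+2d(t).
\]
Then $d'=-c_1/(2d)$, and $d_0\le d\le L/8$ for large $M$.

Define $f$ by $f(t,0)=0$ and $\partial_xf=\min\{1,(\theta-x)/d\}\,\mathbf 1_{\{b<x<\theta\}}$. For a.e.\ $x<x_0+d$, both $\partial_tf$ and $\dxx f$ vanish. For $x>x_0+d$ we have
\[
\sigma=\sigma_0,\qquad x_0/2\le f\le L,\qquad\partial_tf\ge\tfrac32d',\qquad\dxx f\ge-1/d .
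\]
So Lemma \ref{tests}(i) applies with $\omega=C/d$. Since $\int_0^{T_1}dt/d\le2\sqrt{T/c_1}$, we may take $\rho=1/C$.

Next let $\beta=1/d$, $\mu=\sigma_0^2/(8d^2)$ and
\[
z=\begin{cases}2-2(1-x/x_0)^2,&x\le x_0,\\ 2-(x-x_0)^2/(4d^2),&x_0\le x\le\theta,\\ y^4,&x\ge\theta.\end{cases}
\]
This function is $\mathcal C^1$ in $x$, concave on $[0,\theta]$, at most $2$, and zero for $x\ge x_0+6d$. On the three intervals, $\sigma^2\dxx z-\partial_tz+\mu z$ is bounded above, respectively, by
\[
-\frac{4\sigma_0^2}{d_0^2}+\frac{\sigma_0^2}{4d^2},\qquad
\frac1{d^2}\Big(-\frac{\sigma_0^2}2+c_1+\frac{\sigma_0^2}4\Big),\qquad
\frac{y^2}{d^2}\Big(\frac{3\sigma_0^2}4+3c_1+\frac{\sigma_0^2}8\Big).
\]
Thus \eqref{zcond} holds with $A=2\sigma_0^2/d^2$, and Lemma \ref{tests}(ii) gives
\[
(d^4I)'\ge\Big(\frac{\sigma_0^2}{8}-2c_1\Big)d^2I-8\sigma_0^4\,d\ge-C,\qquad d(T_1)^4I(T_1)\le2 .
\]
Hence $I\le C$ on $[0,t_1]$, so $W,\nu,r_0,s_0\le C$. The condition $bM\ge64\|\sigma\|_\infty^2$ holds for large $M$, because $\|\sigma\|_\infty^2\le C\sqrt M$. The right-hand side of \eqref{Lam} is at least $M/C$.
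\end{proof}

\section{Uniqueness and non-uniqueness of the solution}
With $\Lambda_0$ from Lemma \ref{hell} and $\Lambda$ from Theorem \ref{elastic}, define
\[
\varepsilon_*=\frac{2\kappa}{\Lambda_0}=\frac{2\kappa\,e^{-\lambda T}}{18+3ML/\sigma_0^2},\qquad
\varepsilon^*=\frac{800\,\kappa}{\Lambda}\le
\begin{cases}\kappa M^{-1/2}e^{C\sqrt{\log M}}&\text{in setting (I)},\\ C\varepsilon_*&\text{in setting (II)}.\end{cases}
\]
The first result is the Lasry--Lions argument \cite{LL} combined with \eqref{H2}. It is a smallness condition of a familiar kind, and its interest lies in its dependence on $M$.

\begin{theorem}\label{unique}
If $\partial_aP\le\varepsilon$ for some $\varepsilon<\varepsilon_*$, then \eqref{MFG} has at most one weak solution.
\end{theorem}
\begin{proof}
In the units of Remark \ref{norm}, $\varepsilon\Lambda_0<1$. Let $p_1,p_2$ be equilibrium prices and $\psi_i=S(p_i)$. By \eqref{H2},
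\begin{align*}
\frac{\|\psi_1-\psi_2\|^2}{\Lambda_0}&\le\big(V(p_1)-\cR_{p_1}(q^{p_2})\big)+\big(V(p_2)-\cR_{p_2}(q^{p_1})\big)\\
&=\langle p_1-p_2,\psi_1-\psi_2\rangle\le\varepsilon\|\psi_1-\psi_2\|^2 .
\end{align*}
So $\psi_1=\psi_2$, and then $p_1=p_2$.
\end{proof}

For the converse we construct two ordered equilibria that are as close as we wish. Their closeness will be needed in Section \ref{learning}. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$.

\begin{lemma}\label{pair}
Suppose that the conclusion of Theorem \ref{elastic} holds with $\Lambda\ge48$. For arbitrarily small $s>0$ there is a smooth price function $P$, with $0<P<M$ and $0\le\partial_aP\le24/\Lambda$, which has two different equilibrium prices $p$ and $\hat p$. The path $p$ is smooth, $\hat p$ is continuous, $0<p\le\hat p\le p+2s<M$, and
\begin{equation}\label{gap}
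S(\hat p)(t)\ge S(p)(t)+\Lambda s/6\qquad\text{whenever }\hat p(t)>p(t).
\end{equation}
\end{lemma}
\begin{proof}
\textit{Step 1.} Let $s=s_0/n$, with $n$ so large that $p_0+s_0h_0+2s<M$. Write the left-hand side of \eqref{E} as a telescopic sum of $n$ terms. For some $j\in\{0,\dots,n-1\}$, the paths $p=p_0+jsh_0$ and $p'=p+sh_0$ then satisfy
\begin{equation}\label{small}
\langle S(p')-S(p),h_0\rangle>\Lambda s\,\langle h_0,1\rangle .
\end{equation}
Let $w=\Lambda s/6$. Since $S(p)$ is continuous, there is a smooth $\bar\psi$ with $S(p)+w\le\bar\psi\le S(p)+2w$. Define
\[
P(t,a)=p(t)+2s\,h_0(t)\,\chi\Big(\frac{a-\bar\psi(t)}{w}\Big).
\]
Then $0\le\partial_aP\le24/\Lambda\le1/2$. Moreover $P(\cdot,S(p))=p$, so $p$ is an equilibrium price.

\textit{Step 2.} We show that $q^p$ does not maximize the potential. We have $J(q^p)=V(p)$, and for all $a\ge0$,
\[
\Phi(t,a)\ge p(t)\,a+2s\,h_0(t)\big(a-S(p)(t)-3w\big).
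\]
The inequality $\cR_{p'}(q^{p'})\ge\cR_{p'}(q^p)$ reads $\cR_p(q^{p'})\ge V(p)-s\langle S(p')-S(p),h_0\rangle$. Hence, by \eqref{small},
\[
J(q^{p'})-J(q^p)\ge s\,\langle S(p')-S(p),h_0\rangle-6sw\,\langle h_0,1\rangle>0 .
\]

\textit{Step 3.} Let $\mathcal K$ be the set of paths with values in $[0,M]$ and H\"older seminorm $[\,\cdot\,]_\alpha\le R$. By \eqref{Slip} and $|\partial_aP|\le1/2$,
\[
[P(\cdot,S(\pi))]_\alpha\le\tfrac12[\pi]_\alpha+C'
\]
with $C'$ independent of the path $\pi$. For large $R$, the set $\mathcal K$ therefore contains $p'$ and is invariant under $\pi\mapsto P(\cdot,S(\pi))$. It is compact in the uniform norm, in which $\pi\mapsto J(q^\pi)$ is continuous.

Let $\pi$ maximize $J(q^\pi)$ on $\mathcal K$, and put $\hat p=P(\cdot,S(\pi))\in\mathcal K$. The convexity of $\Phi(t,\cdot)$ and \eqref{H2} give
\[
0\ge J(q^{\hat p})-J(q^\pi)\ge V(\hat p)-\cR_{\hat p}(q^\pi)\ge\frac{\|S(\hat p)-S(\pi)\|^2}{2\Lambda_0}.
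\]
So $S(\hat p)=S(\pi)$, and $\hat p$ is an equilibrium price. Also $J(q^{\hat p})=J(q^\pi)\ge J(q^{p'})>J(q^p)$, so $\hat p\ne p$. The form of $P$ gives $p\le\hat p\le p+2s$. It also shows that $\hat p(t)>p(t)$ forces $S(\hat p)(t)>\bar\psi(t)$, which proves \eqref{gap}.
\end{proof}

\begin{theorem}\label{nonunique}
Assume {\normalfont(A.5)} and let $M$ be large enough. In each of the settings {\normalfont(I)} and {\normalfont(II)} there is a smooth price function with
\[
\gamma<P<\gamma+C_P,\qquad 0\le\partial_aP\le\varepsilon^*,
\]
for which \eqref{MFG} has at least two weak solutions.

In particular, fix $T,L,\lambda,\gamma,\kappa$ and any $m_0,u_T,\sigma$ as in Assumption \ref{ass}, with $u_T$ concave. For every $\varepsilon>0$, uniqueness fails for some smooth bounded $P>\gamma$ with $0\le\partial_aP\le\varepsilon$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{elastic} with Lemma \ref{pair} and return to the original units. For the last statement, let $C_P\to\infty$ in setting (I). Then (A.5) eventually holds and $\varepsilon^*\to0$.
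\end{proof}

The next statement shows that (A.4) cannot be dropped from Theorem \ref{nonunique}. Its proof is the usual convexity argument on open loop controls, cf.\ \cite{GM,MM}. Here a \emph{plan} is a square integrable, progressively measurable process $q\ge0$ which vanishes after $\tau$. An \emph{equilibrium} is a plan $q$ for which the price $P(t,\E q_t)$ is square integrable and $q$ is optimal at that price.

\begin{proposition}\label{gbm}
Replace {\normalfont(A.4)} by $\sigma(x)=\bar\sigma x$ with $\bar\sigma\ge0$, and let $u_T$ be concave. If $\sup\partial_aP<2\kappa$, there is at most one equilibrium, whatever the value of $C_P$.
\end{proposition}
\begin{proof}
Let $Z_t=\exp(\sqrt2\,\bar\sigma B_t-\bar\sigma^2t)$. By Skorokhod's formula, the solution of \eqref{sde} without stopping is
\[
X_t=Z_t\min\Big\{X_0-\int_0^t\frac{q}{Z},\ \min_{0\le t'\le t}\Big(\frac L{Z_{t'}}-\int_{t'}^t\frac qZ\Big)\Big\},
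\]
which is concave in $q$. Since $X/Z$ is non increasing, $q$ vanishes after $\tau$ if and only if $X\ge0$. So the plans form a convex set, and $u_T(X_T)$ is concave on it.

The payoff is therefore $1$-strongly concave for the norm $(\E\|q\|^2)^{1/2}$. For two equilibria $q_1,q_2$ with prices $p_1,p_2$, we obtain
\[
\E\|q_1-q_2\|^2\le\langle p_1-p_2,\E q_1-\E q_2\rangle\le(\sup\partial_aP)_+\,\E\|q_1-q_2\|^2 .
\]
In the units of Remark \ref{norm} we have $\sup\partial_aP<1$, so $q_1=q_2$.
\end{proof}

\section{Learning algorithm with a constant rate}\label{learning}
We now return to non increasing price functions, for which \eqref{MFG} has a unique solution by \cite{CLT}. Let $p^*$ be its price, and let $\Pi$ be the projection onto $[0,M]$. Given $\zeta\in(0,1]$ and a continuous policy $\bar q^{(0)}$ with values in $[0,M]$, SPI repeats the following steps.
\begin{itemize}
\item[(i)] \textit{Price.} Set $p_n=P(\cdot,\psi[\bar q^{(n)}])$.
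\item[(ii)] \textit{Evaluation.} Compute $u^{(n)}=u[\bar q^{(n)},p_n]$.
\item[(iii)] \textit{Greedy update.} Set $q^{(n+1)}=\Pi(p_n-\partial_xu^{(n)})$.
\item[(iv)] \textit{Smoothing.} Set $\bar q^{(n+1)}=(1-\zeta)\bar q^{(n)}+\zeta q^{(n+1)}$.
\end{itemize}
This is the algorithm of \cite[Section 4]{CLT} with the decreasing rates replaced by $\zeta$. Its exploitability is $\Gamma_n=V(p_n)-\cR_{p_n}(\bar q^{(n)})$. The proof of convergence uses the increase of the potential, as in \cite{CLT} and in conservative policy iteration \cite{KL}. Lemma \ref{hell} controls the second order term.

\begin{theorem}\label{converge}
If $-\varepsilon\le\partial_aP\le0$ and $\zeta\varepsilon<\varepsilon_*$, then $\sum_n\Gamma_n^2<\infty$. Moreover, the aggregate productions and the prices generated by SPI converge in $L^2(0,T)$ to those of the equilibrium.
\end{theorem}
\begin{proof}
Let $\ell_n(y)=y(p_n-\partial_xu^{(n)})-y^2/2$, and set
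\[
F_n=\ell_n(q^{(n+1)})-\ell_n(\bar q^{(n)}),\qquad G_n=\int_Qe^{-\lambda t}F_n\,m[\bar q^{(n+1)}]\,dx\,dt .
\]
Since $q^{(n+1)}$ maximizes $\ell_n$ on $[0,M]$, we have $\frac12(q^{(n+1)}-\bar q^{(n)})^2\le F_n\le C_M$. By Taylor's formula, \eqref{pd}, the concavity of $\ell_n$ and \eqref{H1},
\begin{align*}
J(\bar q^{(n+1)})-J(\bar q^{(n)})
&\ge\cR_{p_n}(\bar q^{(n+1)})-\cR_{p_n}(\bar q^{(n)})-\frac\varepsilon2\big\|\psi[\bar q^{(n+1)}]-\psi[\bar q^{(n)}]\big\|^2\\
&\ge\zeta\,(1-\zeta\varepsilon\Lambda_0)\,G_n .
\end{align*}
In the units of Remark \ref{norm}, $\zeta\varepsilon\Lambda_0<1$. As $J$ is bounded on policies with values in $[0,M]$, it follows that $\sum G_n<\infty$.

By \eqref{pd}, $\Gamma_n$ is at most the expectation of $\int_0^{\tau\wedge T}e^{-\lambda t}F_n(t,X_t)\,dt$ under the policy $q^{p_n}$. This random variable lies in $[0,C_M]$, and its expectation under $\bar q^{(n+1)}$ is $G_n$. The Girsanov density between the two laws has second moment at most $C_M$. Hence $\Gamma_n^2\le C_MG_n$.

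Finally, write $\psi_n=\psi[\bar q^{(n)}]$. By the monotonicity of $P$,
\[
V(p^*)-\cR_{p^*}(\bar q^{(n)})=\cR_{p_n}(q^{p^*})-\cR_{p_n}(\bar q^{(n)})+\langle p^*-p_n,S(p^*)-\psi_n\rangle\le\Gamma_n .
\]
So $\|\psi_n-S(p^*)\|^2\le2\Lambda_0\Gamma_n\to0$ by \eqref{H2}, and then $p_n\to p^*$.
\end{proof}

The last theorem turns two nearby equilibria of an increasing price function into a cycle for a decreasing one. The point is that, near an optimal policy, one greedy update agrees with the best response up to second order.

\begin{theorem}\label{cycle}
Assume {\normalfont(A.5)}, let $M$ be large enough, and let $\zeta\in(0,1]$. In each of the settings {\normalfont(I)} and {\normalfont(II)} there are a smooth price function with
\[
\gamma<P<\gamma+C_P,\qquad-\varepsilon^*/\zeta\le\partial_aP\le0,
\]
and a continuous initial policy with values in $[0,M]$, for which SPI has exact period two and $\inf_n\Gamma_n>0$.
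\end{theorem}
\begin{proof}
\textit{Step 1.} Take $s,p,\hat p$ from Lemma \ref{pair}. Approximate $\hat p-p$ uniformly by a smooth function $h\not\equiv0$ with $0\le h\le2s$ and support in $\{\hat p>p\}$. Put $p^+=p+h$ and $p^-=p$. By \eqref{gap} and \eqref{Slip}, a sufficiently good approximation satisfies
\begin{equation}\label{gap2}
S(p^+)-S(p^-)\ge\Lambda s/12\qquad\text{on the support of }h .
\end{equation}
Write $u^\pm,g^\pm,q^\pm$ for $u^{p^\pm},g^{p^\pm},q^{p^\pm}$. Then $q^\pm=\Pi(g^\pm)$, and $\|g^+-g^-\|_\infty\le C_Ms$ by \eqref{ulip}. Here and below, $C_M$ does not depend on $s$, $p$ or $h$.

\textit{Step 2.} We construct a periodic orbit for the prescribed alternating prices $p^\pm$. Let $\eta=1/(2-\zeta)$. For $e^\pm\in\mathcal C(\overline Q)$ with $\|e^\pm\|_\infty\le s$, define
\[
\hat q^\pm=\Pi(g^\pm+e^\pm),\qquad\bar q^\pm=\eta\,\hat q^\mp+(1-\eta)\,\hat q^\pm .
\]
The choice of $\eta$ ensures that
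\begin{equation}\label{orbit}
\bar q^\mp=(1-\zeta)\,\bar q^\pm+\zeta\,\hat q^\pm .
\end{equation}
The function $v^\pm=u^\pm-u[\bar q^\pm,p^\pm]$ has zero boundary and terminal data, and solves
\[
\partial_tv^\pm+\sigma^2\dxx v^\pm-\lambda v^\pm-\bar q^\pm\partial_xv^\pm
+\tfrac12(\bar q^\pm-q^\pm)^2+(-g^\pm)_+\,\bar q^\pm=0 .
\]
We have $|\bar q^\pm-q^\pm|\le C_Ms$ and $0\le\bar q^\pm\le(g^\pm+C_Ms)_+$. So both source terms are bounded by $C_Ms^2$, and $\|v^\pm\|_{W^{1,2}_r}\le C_Ms^2$.

For small $s$, the map $(e^+,e^-)\mapsto(\partial_xv^+,\partial_xv^-)$ is thus a continuous compact map of a closed ball into itself. Take a fixed point, given by Schauder's theorem. It satisfies
\begin{equation}\label{greedy}
\hat q^\pm=\Pi\big(p^\pm-\partial_xu[\bar q^\pm,p^\pm]\big),\qquad\|\hat q^\pm-q^\pm\|_\infty\le C_Ms^2 .
\end{equation}

\textit{Step 3.} We choose a price function that generates these prices. By \eqref{greedy}, \eqref{psi1} and \eqref{psi2},
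\[
\big\|\psi[\bar q^-]-\psi[\bar q^+]-(2\eta-1)\big(S(p^+)-S(p^-)\big)\big\|_\infty\le C_Ms^2 .
\]
Let $w=\zeta\Lambda s/100$. Since $2\eta-1\ge\zeta/2$, inequality \eqref{gap2} gives $\psi[\bar q^-]\ge\psi[\bar q^+]+2w$ on the support of $h$ when $s$ is small. Choose a smooth $\bar\psi$ with $\psi[\bar q^+]\le\bar\psi\le\psi[\bar q^+]+w$, and set
\[
P(t,a)=p(t)+h(t)\Big(1-\chi\Big(\frac{a-\bar\psi(t)}{w}\Big)\Big).
\]
Then $0<P<M$, $-400/(\zeta\Lambda)\le\partial_aP\le0$ and $P(\cdot,\psi[\bar q^\pm])=p^\pm$. By \eqref{orbit} and \eqref{greedy}, SPI started from $\bar q^+$ alternates between $\bar q^+$ and $\bar q^-$. These policies differ, because $p^+\ne p^-$.

Suppose that the exploitability of $\bar q^+$ is zero. Then \eqref{regret} and the positivity of the density give $\bar q^+=q^+$. By \eqref{greedy}, $\hat q^+=\bar q^+$, and then \eqref{orbit} gives $\bar q^-=\bar q^+$, a contradiction. The same argument applies to $\bar q^-$, so $\inf_n\Gamma_n>0$.
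\end{proof}

\begin{remark}
Fix the data as in the last statement of Theorem \ref{nonunique}, and let $\zeta\in(0,1]$ and $\varepsilon>0$. Taking $C_P$ large in setting {\normalfont(I)}, we obtain a price function which satisfies all the hypotheses of \cite{CLT}, has $|\partial_aP|\le\varepsilon$, and makes SPI with rate $\zeta$ cycle. Hence a safe constant learning rate cannot be chosen without information on the level of prices, however weak the price impact is.
\end{remark}

\end{document}
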